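# Obstructions to Closed Forms for Randomized Job Assignment in Heterogeneous Clusters of Shared Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two job assignment schemes of Mukhopadhyay, Karthik and Mazumdar for processor sharing servers of $M$ types with exponential job lengths. Each job samples a fixed number of servers of every type, and ties between types are broken in a fixed order. For $M=1$, every tail probability of the mean field equilibrium is a power of the load $\rho$. For $M\ge2$, only an implicit description is known. We show that it cannot be made explicit in three standard senses, under either scheme and for all capacities and sample sizes.

First, for algebraic parameters and $0<\rho<1$, at least two of the $M$ server utilizations are transcendental. For two types, so is every nontrivial tail probability. Second, at least two utilizations are not holonomic functions of $\rho$, and at least two have light traffic series that diverge at some stable loads. Third, each idle probability has the order of an explicit power of $1-\rho$, but for some type its ratio to that power has no limit as $\rho\to1$. Hence the utilizations cannot all be expressed through real algebraic operations, exponentials, logarithms and indefinite integrals.

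## 1. Introduction

Suppose that each job arriving at a large system of identical servers joins the least occupied of $d\ge2$ sampled servers. In the mean field equilibrium, the fraction of servers with at least $k$ jobs is then

$$P_k=\rho^{(d^k-1)/(d-1)}. \tag{1.1}$$

We ask whether there is such a formula when the servers form several clusters and each cluster is sampled separately.

### 1.1. Motivation

Mukhopadhyay, Karthik and Mazumdar [12] introduced two schemes for this setting. They showed that the equilibrium tails decay doubly exponentially. For two types, they constructed the equilibrium by shooting: one guesses a utilization, runs the balance equations forward, and adjusts the guess until all terms stay nonnegative.

They explain that indirect arguments are needed because closed forms are unavailable, but they do not prove that none exists. A formula might still exist for the utilizations, for special parameters, or for the constants in a heavy traffic limit. We determine limits on improvements of these kinds.

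### 1.2. Related literature

Formula (1.1) is due to Vvedenskaya, Dobrushin and Karpelevich [18] and to Mitzenmacher [10]. Later work on heterogeneous systems treats rules that use both type and occupancy as analytically intractable, and evaluates them by simulation [1].

For identical types with one sample each, the schemes of [12] become Vöcking's always-go-left rule. Vöcking [17] and Mitzenmacher and Vöcking [11] discovered that breaking ties in a fixed order speeds up the decay to a generalized Fibonacci rate. Our tail estimates extend their idea. What we add is that this speedup obstructs explicit solution.

Light traffic series are a standard computational tool for shortest queue models [3]. For identical servers in heavy traffic, [5] gives the leading term of the mean delay under several rules, and [6] obtains limits that depend on a lattice phase. In the model behind (1.1), however, the idle probability is exactly $1-\rho$. Small periodic fluctuations are familiar from branching processes [2], where their absence is tied to embedding a recursion in a flow [7]. That idea guides Section 6.

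Non-holonomicity theorems are known for walks in the quarter plane [4]. We know of no such theorem, and no transcendence theorem, for the utilizations in a mean field load balancing model. We borrow from Mahler [8] the use of Liouville's inequality along a rapidly converging orbit. Lemma 5.1 is the classical argument behind Ostrowski's overconvergence theorems.

### 1.3. Main results

Let $M\ge2$, let $d_j\ge1$ servers of type $j$ be sampled, and put $D=\sum_jd_j$. We prove the following about the mean field equilibrium.

- Under Scheme 1, the tails are $\exp(-\Theta(\theta^k))$ for an explicit $\theta>D$. The argument of [12] gives an upper bound with base $D$ (Theorem 3.1).
- Under both schemes, with algebraic parameters, at least two utilizations are transcendental. Under Scheme 1 with all $d_j=d$, any $M-1$ utilizations are then algebraically independent, provided that $M\le3$ or $d\ge2^{M-1}$ (Theorem 4.1).
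- Under both schemes, the vector of utilizations is not holonomic, and its light traffic series has radius of convergence strictly between $0$ and $1$ (Theorem 5.1).
- Under both schemes, the idle probabilities have explicit heavy traffic exponents, but at least one has no limiting constant (Theorem 6.1).

These results have a common cause. The balance equations express each tail probability as a polynomial in the utilizations. Under Scheme 1, the polynomial at level $k$ has degree $O(D^k)$, while its value is $\exp(-\Theta(\theta^k))$. In (1.1) the degree and the decay have the same base. With two or more types, the decay is strictly faster.

### 1.4. Organization

Section 2 describes the model, and Section 3 estimates the tails. Sections 4, 5 and 6 prove the three obstructions. Section 7 gives examples and Section 8 concludes. Two technical proofs are in the appendices.

## 2. Model and notations

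There are $N$ processor sharing servers of $M\ge2$ types. A fraction $\gamma_j>0$ have type $j$ and capacity $C_j$, where $0<C_1\le\dots\le C_M$. Jobs arrive in a Poisson stream of rate $N\lambda$ and have independent exponential lengths with mean $1/\mu$. Each job samples $d_j\ge1$ servers of type $j$ uniformly, for every $j$. Put

$$w_j=\frac{\gamma_jC_j}{\sum_i\gamma_iC_i},\qquad \rho=\frac{\lambda}{\mu\sum_i\gamma_iC_i},\qquad \Delta_j=\frac{\rho}{w_j}.$$

The stability region is $\rho<1$. All parameters other than the load are held fixed.

### 2.1. Scheme 1

The job joins a sampled server with the fewest jobs. Ties between types go to the largest $j$. For this scheme we set $c_j=1$.

### 2.2. Scheme 2

The job joins a sampled server whose occupancy divided by its capacity is smallest. Ties between types again go to the largest $j$. For this scheme we set $c_j=C_j$.

### 2.3. Notations

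A server of type $j$ with $k$ jobs is in *state* $(j,k)$, which has *index* $k/c_j$. List the states by increasing index, breaking ties by decreasing $j$. The position $n\ge1$ of a state in this list is its *rank*. Both schemes choose a sampled server of least rank.

We use the following quantities:

- $x_n$ is the index of the state of rank $n$.
- $k_j(n)$ is the number of type $j$ states of rank at most $n$. It satisfies $|k_j(n)-c_jx_n|\le1$.
- $p_j(n)$ is the largest rank of these states, or $0$ if there is none.
- $n^-$ is the rank of $(j,k-1)$, when $(j,k)$ has rank $n>M$.
- $L$ is a fixed integer such that any $L$ consecutive ranks contain every type.

Let $P^{(j)}_k$ be the fraction of type $j$ servers with at least $k$ jobs. If $(j,k)$ has rank $n$, write $Z_n=P^{(j)}_{k+1}$, and let $Z_0=1$. The probability that every sampled server has rank above $n$ is

$$H_n=\prod_j\big(P^{(j)}_{k_j(n)}\big)^{d_j}=\prod_jZ_{p_j(n)}^{d_j}.$$

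An *equilibrium* is a family of sequences $1=P^{(j)}_0\ge P^{(j)}_1\ge\cdots$, tending to zero, such that

$$P^{(j)}_{k+1}-P^{(j)}_{k+2}=\Delta_j(H_{n-1}-H_n)\quad\text{whenever $(j,k)$ has rank $n$.} \tag{2.1}$$

These are the equilibrium equations of [12, Section 4.2] for both schemes. Their solution is identified there with the limit of the stationary distributions as $N\to\infty$. Our proofs use only the equations.

The *utilizations* are $U_j=P^{(j)}_1$, and $U=(U_1,\dots,U_M)$. They are the terms $Z_M,\dots,Z_1$. Every later term is determined by

$$Z_n=Z_{n^-}-\Delta_j(H_{n^--1}-H_{n^-}),\qquad n>M, \tag{2.2}$$

where $j$ is the type at rank $n$. This is the shooting recursion of [12, Appendix C]. It makes each $Z_n$ and $H_n$ a polynomial in $(\Delta,U)$ with integer coefficients.

Put $Q^{(j)}_k=P^{(j)}_k-P^{(j)}_{k+1}$ and $r_j=d_j/w_j>1$. Factoring (2.1) gives

$$Q^{(j)}_{k+1}=\rho\,r_jB_nQ^{(j)}_k,\qquad 
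B_n=\frac1{d_j}\sum_{l=0}^{d_j-1}\big(P^{(j)}_k\big)^l\big(P^{(j)}_{k+1}\big)^{d_j-1-l}\prod_{i\ne j}Z_{p_i(n)}^{d_i}. \tag{2.3}$$

This identity holds for arbitrary complex starting values in (2.2). At an equilibrium, $H_n\le B_n\le1$. Also $U_j<1$, since otherwise (2.3) would give $P^{(j)}_k=1$ for all $k$.

Finally, let

$$r=\min_jr_j,\qquad \ell_j=c_j\log r_j,\qquad \ell=\min_j\ell_j,$$

and define $\alpha>0$ by

$$\sum_jd_je^{-\alpha/c_j}=1. \tag{2.4}$$

Since $\sum_jd_je^{-\ell/c_j}\ge\sum_jw_j=1$, we have $\ell\le\alpha$. Under Scheme 1, $\alpha=\log D$.

We write $f\asymp g$ if $f/g$ lies between two positive constants. The letter $K$ denotes positive constants that may change from line to line.

**Proposition 2.1.** *For each $\rho\in[0,1)$ there is exactly one equilibrium, and $U$ is real analytic on $[0,1)$.*

*Proof.* See Appendix A. ∎

## 3. Tail analysis

In this section we bound the tails from both sides. For Scheme 1 the outcome is explicit.

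**Theorem 3.1.** *Under Scheme 1, for fixed $0<\rho<1$, we have $-\log P^{(j)}_k\asymp\theta^k$ for all $j$ and $k\ge1$. Here $\theta$ is the unique root in $(1,\infty)$ of*

$$\theta=\prod_j\big(1+d_j(1-1/\theta)\big),$$

*and $\theta>D$.*

We treat both schemes by comparison with the sequence

$$s_n=1\quad(n\le0),\qquad s_n=\sum_jd_js_{p_j(n)-1}\quad(n\ge1). \tag{3.1}$$

The subscripts on the right lie in $[n-L,n-1]$, and one of them is $n-1$. Hence $s_n$ is nondecreasing, and

$$2s_{n-L}\le s_{n-1}+s_{n-L}\le s_n\le Ds_{n-1},\qquad n\ge1. \tag{3.2}$$

**Proposition 3.1.** *Fix $\rho_0\in(0,1)$. For every equilibrium with load $\rho\in[\rho_0,1)$ there is a rank $\nu$ such that, uniformly in $\rho$,*

1. *$-\log H_n\asymp s_n/s_\nu$ for $n\ge\nu$;*
2. *$x_\nu=\ell^{-1}\log\frac1{1-\rho}+O(1)$, and $1-U_j\asymp(1-\rho)^{\ell_j/\ell}$ for every $j$.*

*Proof.* Multiply (2.1) by $w_j$ and sum over the ranks above $n$, as in [12, Proposition 4.3]. This gives

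$$\sum_jw_jP^{(j)}_{k_j(n)+1}=\rho H_n,\qquad n\ge0. \tag{3.3}$$

In particular, $\sum_jw_jU_j=\rho$.

Let $j$ be the type at rank $n$. By (3.3), $Z_n\le\Delta_jH_{n-1}$. By (2.1) and $H_n\le Z_n$, we also have $Z_n\ge\Delta_j(H_{n-1}-Z_n)$. Thus

$$\frac{\Delta_j}{1+\Delta_j}H_{n-1}\le Z_n\le\Delta_jH_{n-1}. \tag{3.4}$$

By induction all terms are positive. Put $h_n=-\log H_n$, with $h_n=0$ for $n\le0$. By (3.4) there is $K_0\ge1$, independent of $\rho$, such that

$$\Big|h_n-\sum_jd_jh_{p_j(n)-1}\Big|\le K_0,\qquad n\ge1.$$

Since $D\ge2$, the sequence $h_n+K_0$ satisfies the recursion in (3.1) with "$\le$" in place of equality. The sequence $h_n-K_0$ satisfies it with "$\ge$".

Let $\nu$ be the first rank with $h_\nu\ge2K_0$. By (3.2),

$$h_n+K_0\le3K_0D^L\frac{s_n}{s_\nu}\quad(\nu-L\le n<\nu),\qquad 
h_n-K_0\ge D^{-L}\frac{s_n}{s_\nu}\quad(\nu\le n<\nu+L).$$

Both inequalities extend to all larger $n$ by induction. This proves the first assertion.

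For the second, apply the weighted arithmetic-geometric mean inequality to (3.3). Since $w_j\le d_j/r$ and $k_j(n+L)\ge k_j(n)+1$, it gives $\rho H_n\ge H_{n+L}^{1/r}$. Equivalently,

$$h_{n+L}\ge r\big(h_n+\log(1/\rho)\big),\qquad n\ge0. \tag{3.5}$$

As $r>1$ and $h_{\nu-1}<2K_0$, it follows that $\sum_{n<\nu}h_n=O(1)$ and $\nu\log(1/\rho)=O(1)$. With $k=k_j(\nu-1)$, equation (2.3) now gives

$$1\ge Q^{(j)}_k\ge(1-U_j)(\rho r_j)^k\exp\Big(-\sum_{n<\nu}h_n\Big)\ge K^{-1}(1-U_j)\,r_j^{k_j(\nu)}.$$

Conversely, the first assertion, (3.2) and (3.4) give $P^{(j)}_k\le1/2$ for some $k\le k_j(\nu)+K$. For this $k$,

$$\frac12\le\sum_{l<k}Q^{(j)}_l\le(1-U_j)\frac{r_j^k}{r_j-1}.$$

Hence $1-U_j\asymp r_j^{-k_j(\nu)}\asymp e^{-\ell_jx_\nu}$. Therefore $1-\rho=\sum_jw_j(1-U_j)\asymp e^{-\ell x_\nu}$, which finishes the proof. ∎

*Proof of Theorem 3.1.* With $y=1-1/\theta$, the equation reads $\log(1-y)+\sum_j\log(1+d_jy)=0$. The left side is strictly concave, vanishes at $0$ with slope $D-1>0$, and tends to $-\infty$ at $1$. So it has exactly one root in $(0,1)$. As $M\ge2$, we have $\theta>1+Dy$, which is equivalent to $\theta>D$.

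Let $\tilde s_0=1$ and $\tilde s_n=(1+d_jy)\tilde s_{n-1}$, where $j$ is the type at rank $n$. Under Scheme 1 the types repeat with period $M$. For $n\ge M$ we therefore have $\tilde s_n=\theta\tilde s_{n-M}$, and telescoping gives

$$y\tilde s_n=\tilde s_n-\tilde s_{n-M}=y\sum_jd_j\tilde s_{p_j(n)-1}.$$

Thus $\tilde s_n$ is a positive solution of the recursion in (3.1), and $s_n\asymp\tilde s_n\asymp\theta^{x_n}$. Now apply Proposition 3.1 and (3.4). The finitely many remaining $k$ are covered by $0<P^{(j)}_k<1$. ∎

The next section shows that the degrees of the polynomials $Z_n$ grow at rate at most $\alpha$ in the index. The following strict inequality therefore drives the rest of the paper.

**Proposition 3.2.** *Under either scheme there is $\beta>\alpha$ such that*

$$s_n/s_m\ge K^{-1}e^{\beta(x_n-x_m)}\qquad\text{for all } n\ge m\ge1.$$

*Under Scheme 1 one may take $\beta=\log\theta$.*

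*Proof.* The last statement was just proved. In general, let $n(x)$ count the states of index at most $x$, and put $S(x)=s_{n(x)}$.

Fix $x\ge0$ and write $p_j=p_j(n(x))$. This is the rank of $(j,\lfloor c_jx\rfloor)$, whose index exceeds $x-1/c_j$. Hence $s_{p_j-1}\ge S(x-1/c_j)$.

For $j=1$ we can often improve this. Let $E$ be the whole line if $c_1=c_M$. Otherwise, let $E$ be the set of $x$ for which the fractional part of $c_1x$ is at most $1-c_1/c_M$. In both cases $E$ has period $1/c_1$ and positive density.

Let $x\in E$ and $k=\lfloor c_1x\rfloor$. The state $(M,\lfloor c_Mk/c_1\rfloor)$ precedes $(1,k)$ and has index greater than $x-1/c_1$. Thus $n(x-1/c_1)\le p_1-2$, and (3.2) gives

$$s_{p_1-1}-S(x-1/c_1)\ge s_{p_1-1-L}\ge D^{-2L}S(x).$$

Substituting in (3.1), we obtain for all $x\ge0$

$$\sum_jd_j\frac{S(x-1/c_j)}{S(x)}\le1-D^{-2L}\mathbf 1_E(x). \tag{3.6}$$

Average (3.6) over $[y,y+X]$, where $y\ge0$ and $X\ge1/c_1$. The right side averages to at most $1-\eta$, for a constant $\eta\in(0,1)$. Put $\Lambda=\log(S(y+X)/S(y))$. Telescoping and (3.2) give

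$$\int_y^{y+X}\log\frac{S(x)}{S(x-1/c_j)}\,dx\le\frac{\Lambda+K}{c_j}.$$

By Jensen's inequality,

$$\sum_jd_j\exp\Big(-\frac{\Lambda+K}{c_jX}\Big)\le1-\eta.$$

Define $\beta$ by $\sum_jd_je^{-\beta/c_j}=1-\eta$. Then $\beta>\alpha$ and $\Lambda\ge\beta X-K$. After increasing $K$, this also holds for $0\le X<1/c_1$. At most $M$ states share an index, so $s_n\asymp S(x_n)$, and the result follows. ∎

## 4. Transcendence of the stationary distribution

Suppose that $\Delta_1,\dots,\Delta_M$ are algebraic, as they are when all parameters are rational. Let $\tau$ be the transcendence degree of $\mathbb Q(U_1,\dots,U_M)$ over $\mathbb Q$. The conservation law $\sum_jU_j/\Delta_j=1$ gives $\tau\le M-1$. We prove lower bounds.

**Theorem 4.1.** *Let $0<\rho<1$ and let every $\Delta_j$ be algebraic.*

1. *Under both schemes $\tau\ge1$, and at least two utilizations are transcendental.*
2. *Under Scheme 1, $\tau\ge\log\theta/\log D-1$.*
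3. *Under Scheme 1 with all $d_j=d$, we have $\tau=M-1$ if $M\le3$ or $d\ge2^{M-1}$.*
4. *If $\tau=M-1$, and in particular if $M=2$, then every $P^{(j)}_k$ with $k\ge1$ is transcendental.*

We first bound the growth of (2.2). A *size* on a commutative ring is a function $\sigma\ge0$ such that

$$\sigma(fg)\le\sigma(f)+\sigma(g),\qquad\sigma(f\pm g)\le\max\{\sigma(f),\sigma(g)\}+1.$$

On $\mathbb C$ we use $\sigma(z)=\log^+|z|$. On integer polynomials we use $\sigma(f)=\max\{\deg f,\log\|f\|_1\}$, with $\sigma(0)=0$. Here $\|f\|_1$ is the sum of the absolute values of the coefficients.

Call a positive sequence $(b_n)$ *admissible* if it is nondecreasing along the ranks of each type and

$$\sum_jd_jb_{p_j(n^-)}\le b_n\qquad\text{for }n>2L.$$

Positive multiples of admissible sequences are admissible. By (2.4), one admissible sequence is

$$b_n=e^{\alpha(x_n-1/c_j)},\qquad j\text{ the type at rank }n. \tag{4.1}$$

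Indeed, the sum above is then at most $e^{\alpha x_{n^-}}=b_n$.

**Lemma 4.1.** *Let (2.2) hold in a ring with a size, and let $K_1\ge2+\max_j\sigma(\Delta_j)$. Let $(b_n)$ be admissible and $n_0\ge2L$. If $\sigma(Z_n)+K_1\le b_n$ for $n_0-2L<n\le n_0$, then this inequality holds for all $n>n_0$.*

*Proof.* We use induction. The right side of (2.2) involves only ranks in $[n-2L,n-1]$. Each of $Z_{n^-}$, $H_{n^--1}$ and $H_{n^-}$ has size at most

$$\sum_jd_j\big(b_{p_j(n^-)}-K_1\big)\le b_n-2K_1.$$

The multiplication and the two subtractions in (2.2) add at most $K_1$. ∎

Regarded as polynomials in $(\Delta,U)$, the $Z_n$ thus have size $O(b_n)$ for every admissible sequence. By (4.1) and Proposition 3.2,

$$\sigma(Z_n),\ \sigma(H_n)=O(e^{\alpha x_n})=O\big(s_n^{\alpha/\beta}\big). \tag{4.2}$$

We need two facts about a point $\xi\in\mathbb C^p$.

*Liouville's inequality.* If $\xi$ has algebraic coordinates, there is $K$ such that $\log|f(\xi)|\ge-K\sigma(f)$ for every integer polynomial $f$ with $f(\xi)\ne0$. To see this, clear denominators and take the norm of the resulting nonzero algebraic integer.

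*Philippon's criterion* (a special case of [14, Theorem 2.11], in the form used in [13]). Let $m\ge1$ be an integer, $0<\delta<1/m$ and $K>1$. Suppose that for every large integer $T$ there is an integer polynomial $f_T$ with

$$\sigma(f_T)\le KT^\delta,\qquad e^{-KT}\le|f_T(\xi)|\le e^{-T/K}.$$

Then $\mathbb Q(\xi)$ has transcendence degree at least $m$.

*Proof of Theorem 4.1.* Take $\xi=(\Delta,U)$. By Proposition 3.1 and (3.4),

$$-\log Z_n(\xi)\asymp s_n\qquad\text{for large }n. \tag{4.3}$$

If $U$ were algebraic, (4.2) and (4.3) would contradict Liouville's inequality, because $\alpha<\beta$. The conservation law shows that there cannot be just one transcendental utilization. This proves part 1.

Now suppose that an admissible sequence satisfies $b_n=O(s_n^\delta)$ with $\delta<1/m$. For large $T$, choose $n$ with $T\le s_n<DT$ and let $f_T=Z_n$. Philippon's criterion gives $\tau\ge m$. Under Scheme 1, the sequence (4.1) allows $\delta=\log D/\log\theta$. This proves part 2.

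For part 3, put $\varphi=\theta^{1/M}$. Then $s_n\asymp\varphi^n$ and

$$\varphi^M=d(1+\varphi+\dots+\varphi^{M-1}),$$

so $\varphi>d$. For $y>1$, the sequence $b_n=y^n$ is admissible if

$$y^{2M-1}\ge d(1+y+\dots+y^{M-1}). \tag{4.4}$$

It suffices to prove strict inequality in (4.4) at $y=\varphi^{1/(M-1)}$, since a slightly smaller $y$ then gives $\delta<1/(M-1)$.

If $d\ge2^{M-1}$, then $y^{M-1}>d$ and $y>2$. The latter gives $y^M>1+\dots+y^{M-1}$, and strict inequality follows. If $M=3$, then

$$d(1+y+y^2)=\frac{y^6(1+y+y^2)}{1+y^2+y^4}=\frac{y^6}{1-y+y^2}<y^5.$$

The case $M=2$ is part 1.

For part 4, use the conservation law to eliminate a utilization other than $U_j$. Then $P^{(j)}_k$ is a polynomial with algebraic coefficients in $M-1$ algebraically independent numbers. By (2.3), this polynomial equals $1$ when $U_j=1$. At the equilibrium it is less than $1$. It is therefore nonconstant, and its value is transcendental. ∎

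**Remark 4.1.** When $\tau=M-1$, every polynomial relation with algebraic coefficients among the utilizations follows from the conservation law. None of the $M-1$ shooting parameters can then be eliminated algebraically. Under Scheme 1 we always have $\theta\ge(3/2)^M$, so part 2 gives $\tau=\Omega(M/\log M)$ when the $d_j$ are bounded.

## 5. Light traffic analysis

We now regard $U$ as a function of the load, with arbitrary real parameters. A function is *holonomic* if it satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients. Algebraic and hypergeometric functions are examples. Put

$$\omega^*=\pi\ell/\beta<\pi.$$

Under Scheme 1 this is $\pi\log r/\log\theta$.

**Theorem 5.1.** *Under either scheme, let $\omega^*<\omega<\pi$ and $0<\varepsilon\le1/2$. Then $U$ has no holomorphic extension from $(1-\varepsilon,1)$ to the sector*

$$\{\rho\in\mathbb C:\ 0<|1-\rho|<\varepsilon,\ |\arg(1-\rho)|<\omega/2\}.$$

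*Consequently, at least two utilizations have Taylor series at $\rho=0$ with radius of convergence in $(0,1)$, and at least two are not holonomic.*

Let $\Omega\subseteq\mathbb C$ be a domain and $I\subset\Omega$ a compact real interval of positive length. Let $W_\Omega(z,I)$ be the probability that planar Brownian motion started at $z$ hits $I$ before leaving $\Omega$. This function is positive and harmonic on $\Omega\setminus I$, and $W_{\mathbb C}=1$.

**Lemma 5.1.** *Let $f_n$ be holomorphic on $\Omega$ and let $t_n\to\infty$. Suppose that $\log^+|f_n|=o(t_n)$ uniformly on compact sets. Suppose also that, for some $g>0$ and all large $n$, $|f_n|\le e^{-gt_n}$ on $I$. Then, for every $z\in\Omega$,*

$$\limsup_{n\to\infty}t_n^{-1}\log|f_n(z)|\le-g\,W_\Omega(z,I).$$

*Proof.* Take a bounded domain $\Omega'$ that contains $z$ and $I$ and has closure in $\Omega$. The subharmonic function $\log|f_n|$ is at most $-gt_n$ on $I$ and at most $o(t_n)$ on $\partial\Omega'$. The two-constants theorem [15, Section 4.3] bounds its value at $z$ by $-gt_nW_{\Omega'}(z,I)+o(t_n)$. Let $n\to\infty$, and then let $\Omega'$ increase to $\Omega$. ∎

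*Proof of Theorem 5.1.* Suppose that the extension exists. The substitution $\rho=1-e^{-\zeta}$ turns the sector into the half-strip

$$\Omega=\{\operatorname{Re}\zeta>\log(1/\varepsilon),\ |\operatorname{Im}\zeta|<\omega/2\}.$$

Let $f_n(\zeta)$ be the polynomial $H_n$ evaluated at the extended $(\Delta,U)$. By (4.2), $\log^+|f_n|=o(s_n)$ uniformly on compact sets.

Fix a compact real interval $I\subset\Omega$ of positive length. On $I$ the rank $\nu$ of Proposition 3.1 is bounded. Hence $|f_n|\le e^{-gs_n}$ there, for some $g>0$ and all large $n$. On the other hand, for real $\zeta\in\Omega$, Propositions 3.1 and 3.2 give

$$\liminf_{n\to\infty}s_n^{-1}\log f_n(\zeta)\ge-K/s_\nu\ge-K'e^{-\beta\zeta/\ell}.$$

By Lemma 5.1,

$$W_\Omega(\zeta,I)\le Ke^{-\pi\zeta/\omega^*}\qquad\text{for real }\zeta\in\Omega. \tag{5.1}$$

Choose $\omega'\in(\omega^*,\omega)$ and a point $\zeta_1$ to the right of $I$. Consider the closed half-strip $\operatorname{Re}\zeta\ge\zeta_1$, $|\operatorname{Im}\zeta|\le\omega'/2$. The harmonic function $\operatorname{Re}e^{-\pi\zeta/\omega'}$ vanishes on its long sides and at infinity. On its short side, $W_\Omega(\cdot,I)$ has a positive lower bound. The maximum principle gives $W_\Omega(\zeta,I)\ge K^{-1}e^{-\pi\zeta/\omega'}$ for real $\zeta\ge\zeta_1$. This contradicts (5.1) as $\zeta\to\infty$.

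We turn to the consequences. The radii of convergence are positive by Proposition 2.1. If all were at least $1$, real analyticity would extend $U$ from $[0,1)$ to the unit disc. That disc contains the sector when $\varepsilon$ is small, which is a contradiction.

Similarly, suppose that all utilizations are holonomic. For small $\varepsilon$ the sector contains no singular point of their differential equations. It is simply connected, so $U$ extends to it, which is again a contradiction.

In both cases $\sum_jw_jU_j=\rho$ rules out a single exceptional type. ∎

## 6. Heavy traffic analysis

Proposition 3.1 gives the order of each idle probability as $\rho\to1$. We now show that these estimates cannot all be sharpened to asymptotic equalities.

**Theorem 6.1.** *Under either scheme, the ratios*

$$A_j(\rho)=\frac{1-U_j(\rho)}{(1-\rho)^{\ell_j/\ell}},\qquad j=1,\dots,M,$$

*stay between two positive constants as $\rho\uparrow1$, and at least one of them has no limit.*

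The idea is that limits would let us continue the heavy traffic profile to the whole complex plane, where Lemma 5.1 is strongest. For $(u,y)\in\mathbb C^M\times\mathbb C$, let $G_{m,i}(u,y)$ be the value of $H_{m+i}$ generated by (2.2) from

$$\rho=1-y/m,\qquad U_j=1-u_jr_j^{-k_j(m)}.$$

**Lemma 6.1.** *For every $R>0$ there is $K_R$ such that, for all large $m$, all $i\ge0$, and all $|u_j|,|y|\le R$,*

$$\log^+|G_{m,i}(u,y)|\le K_R\,(s_{m+i}/s_m)^{\alpha/\beta}.$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 6.1.* The bounds are in Proposition 3.1. Suppose that every $A_j$ has a limit.

Recall that $1\le s_{m+i}/s_m\le D^i$. By Lemma 6.1, Montel's theorem and a diagonal argument, we can let $m\to\infty$ along a subsequence on which

- each $k_j(m)-c_jx_m$ converges;
- each $s_{m+i}/s_m$ converges to a number $t_i$;
- each $G_{m,i}$ converges locally uniformly to an entire function $G_i$.

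By (3.2), $t_i\to\infty$. By Lemma 6.1, $\log^+|G_i|=o(t_i)$ uniformly on compact sets.

For real $z$, put $\rho_m(z)=1-e^{-\ell(x_m-z)}$. Since $x_m$ grows linearly, $m(1-\rho_m(z))\to0$. The assumed limits give

$$\big(1-U_j(\rho_m(z))\big)\,r_j^{k_j(m)}\longrightarrow a_je^{\ell_jz},$$

with constants $a_j$ that do not depend on $z$. Define entire functions

$$f_i(z)=G_i\big(a_1e^{\ell_1z},\dots,a_Me^{\ell_Mz},0\big).$$

For real $z$, the number $f_i(z)$ is the limit of the equilibrium values of $H_{m+i}$ at the loads $\rho_m(z)$.

At these loads, Proposition 3.1 with $\rho_0=1/2$ gives $x_\nu=x_m-z+O(1)$ for large $m$, with an error bound independent of $z$. For $z=0$ this means $|\nu-m|=O(1)$, so

$$\log f_i(0)\ge-Kt_i\qquad\text{for large }i. \tag{6.1}$$

For $z$ larger than some constant, it means $\nu<m$, and Proposition 3.2 gives $s_m/s_\nu\ge K^{-1}e^{\beta z}$. Hence

$$|f_i(z)|\le\exp\big(-K^{-1}e^{\beta z}t_i\big)\qquad\text{for all }i\ge0.$$

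Apply Lemma 5.1 with $\Omega=\mathbb C$ and $I=[T,T+1]$, for large $T$. Since $W_{\mathbb C}=1$,

$$\limsup_{i\to\infty}t_i^{-1}\log f_i(0)\le-K^{-1}e^{\beta T}.$$

As $T$ is arbitrarily large, this contradicts (6.1). ∎

Oscillation excludes a broad class of real formulas. In an o-minimal expansion of the real field, every definable function on $(0,1)$ is monotone near $1$. Speissegger [16] showed that every such structure extends to an o-minimal one that contains $\exp$ and is closed under indefinite integration of continuous functions of one variable.

**Corollary 6.1.** *Under either scheme, in any o-minimal expansion of the real field, at least two utilizations are not definable on any interval $(1-\varepsilon,1)$.*

*In particular, at least two cannot be built from $\rho$ and real constants by finitely many arithmetic operations, real roots, real exponentials and logarithms, compositions, inversions of monotone functions, and indefinite integrations of continuous functions.*

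*Proof.* If all but one were definable near $1$, the conservation law would make them all definable. In the extended structure every $A_j$ would be definable and bounded near $1$. Each would then converge, contrary to Theorem 6.1. ∎

## 7. Examples

### 7.1. Two types with unequal capacities

One system simulated in [12] has $C_1=1/5$, $C_2=9/5$, $\gamma_1=\gamma_2=1/2$ and $d_1=d_2=2$. At every rational load in $(0,1)$, all its tail probabilities with $k\ge1$ are transcendental, under both schemes.

Under Scheme 1 the decay base is $\theta=4+2\sqrt3\approx7.46$, compared with $D=4$. A slow server is idle with probability of order $(1-\rho)^\kappa$, where $\kappa=\log20/\log(20/9)\approx3.75$. The conservation law gives $A_2\to10/9$, so it is $A_1$ that has no limit.

### 7.2. Large oscillations

The oscillation need not be small. Take Scheme 1 with two clusters of equal size and capacity, and $d_1=d_2=d$. We show that, for every sufficiently large $d$, the share of idle servers that belong to type 2 has lower limit below $1\%$ and upper limit above $22\%$ as $\rho\to1$.

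Here $L=2$ and $r_1=r_2=2d$. The states $(2,k)$ and $(1,k)$ have ranks $2k+1$ and $2k+2$. Fix $p\in(0,1/2)$. For each $k\ge1$, continuity gives a load $\rho_k$ at which $H_{2k+2}=p$. By (3.5), $\rho_k\to1$ as $k\to\infty$.

The following estimates hold at these loads as $d\to\infty$, uniformly in $k$. By (3.5), both $1-\rho_k$ and $\sum_{n\le2k}h_n$ are $O(1/d)$. So (2.3) gives

$$Q^{(2)}_0/Q^{(1)}_0\sim Q^{(2)}_k/Q^{(1)}_k.$$

By (3.3), $P^{(1)}_{k+2}+P^{(2)}_{k+2}=2\rho_kp$. By (3.4), $P^{(1)}_{k+2}\le2H_{2k+3}\le2(2p)^d\to0$. Also $P^{(j)}_{k+1}\ge p^{1/d}\to1$ for both types. Equation (3.3) at rank $2k+1$ now gives $H_{2k+1}\to p+1/2$.

Finally, $dQ^{(2)}_k\sim h_{2k+1}-h_{2k}$ and $dQ^{(1)}_k\sim h_{2k+2}-h_{2k+1}$. Therefore

$$\frac{Q^{(2)}_0}{Q^{(1)}_0+Q^{(2)}_0}\longrightarrow\frac{\log(p+1/2)}{\log p}.$$

This exceeds $0.226$ at $p=1/8$ and is below $0.002$ at $p=0.499$, which proves the claim.

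### 7.3. The role of tie-breaking

The fixed order for ties cannot be dropped from the hypotheses. Modify Scheme 1 so that ties are broken uniformly among the sampled servers, and suppose that $d_j=Dw_j$ for all $j$. Each type then receives jobs in proportion to its capacity when all types have the same tails. So (1.1), with $d=D$, gives an equilibrium for every type.

## 8. Conclusion

For the two schemes of [12] with at least two types, the equilibrium tails decay faster than the degrees in the shooting recursion grow. As a result, the vector of utilizations is never algebraic at algebraic parameters with $0<\rho<1$. It is also neither holonomic nor definable in an o-minimal structure. Its light traffic series diverges before the stability limit, and the heavy traffic estimates cannot all be given limiting constants.

Three questions remain open. We proved $\tau=M-1$ only in the cases listed in Theorem 4.1. We have not excluded nonlinear algebraic differential equations in $\rho$, or all formulas that use complex exponentials. Finally, our results concern the occupancy distribution, and we make no claim about the arithmetic nature of the mean sojourn time.

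## Appendix A

We prove Proposition 2.1, using monotonicity as in [9, 12]. The estimates of Section 3 hold for any equilibrium, so they are available here.

Let $\mathcal P$ be the convex set of families with $1=P^{(j)}_0\ge P^{(j)}_1\ge\dots\ge0$. For the state $(j,k)$ of rank $n$, put

$$F_n=\rho(H_{n-1}-H_n)-w_jQ^{(j)}_{k+1}.$$

On $\mathcal P$, the Jacobian $J=(\partial F_n/\partial Z_m)$ is banded, has uniformly bounded entries, and is nonnegative off the diagonal. By telescoping, the column belonging to $U_j$ has sum $-w_j$, and every other column has sum zero.

*Existence.* For small $\eta>0$, the map $Z_n\mapsto Z_n+\eta F_n/w_j$ preserves $\mathcal P$, because by (2.3) it is one step of a birth and death chain. It also preserves the coordinatewise order and is nondecreasing in $\rho$. Its iterates from the empty system increase to a solution of $F=0$, which is nondecreasing in $\rho$.

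Each iterate has finite support and satisfies $F_n\ge0$ for all $n$. Summing over $n$ gives $\sum_jw_jU_j\le\rho$, and this passes to the limit. Let $\xi_j=\lim_kP^{(j)}_k$ for the limiting solution. Summing the equations $F_n=0$ gives

$$\sum_jw_j\xi_j\le\rho\prod_j\xi_j^{d_j}\le\rho\min_j\xi_j.$$

Since $\rho<1$, all $\xi_j$ vanish.

*Uniqueness and continuity.* Let $J$ be a Jacobian as above, or an average of such Jacobians. Let $v$ be a real summable sequence, and let $v_{[j]}$ be its coordinate belonging to $U_j$. Then

$$-\|Jv\|_1\le\sum_n\operatorname{sgn}(v_n)(Jv)_n\le\sum_{n,m}J_{nm}|v_m|=-\sum_jw_j|v_{[j]}|. \tag{A.1}$$

Equilibria are summable by Proposition 3.1 and (3.4), and the only equilibrium at $\rho=0$ is the empty system. Let $v$ be the difference of two equilibria with loads $\rho$ and $\rho'$. Average the Jacobian at load $\rho$ along the segment between them. Then $\|Jv\|_1=|\rho-\rho'|$, and (A.1) gives

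$$\sum_jw_j|U_j-U_j'|\le|\rho-\rho'|.$$

With (2.2), this proves uniqueness and the continuity of every coordinate.

*Analyticity.* Let $\mathcal B$ be the Banach space with norm $\sup_n2^n|Z_n|$. The equilibrium is a continuous function from $[0,1)$ to $\mathcal B$, by coordinatewise continuity, monotonicity in $\rho$, and the doubly exponential decay. Also, $F$ is a continuous polynomial map from $\mathbb R\times\mathcal B$ to $\mathcal B$.

At an equilibrium, write $J=J_0+J_1$, where $J_0$ comes from the terms $-w_jQ^{(j)}_{k+1}$. The shift to the next state of the same type has norm at most $1/2$, so $J_0$ is invertible. The operator $J_1$ is banded, and its entries tend to zero because $D\ge2$. It is therefore compact.

If $Jv=0$, then (A.1) gives $v_1=\dots=v_M=0$, and the linearization of (2.2) gives $v=0$. By the Fredholm alternative, $J$ is invertible. The analytic implicit function theorem completes the proof, including at $\rho=0$. ∎

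## Appendix B

We prove Lemma 6.1. Put $q=r^{-1/L}<1$. If $(j,k)$ has rank $n\le m$, then $k_j(m)-k\ge(m-n)/L$, so

$$r_j^{k-k_j(m)}\le q^{m-n}.$$

Let $a=2Re^R$ and $a'=ar/(r-1)$. Choose $i_0\ge0$ with $\prod_{i\ge i_0}(1+a'q^i)^D\le2$. We claim that

$$|Q^{(j)}_k|\le a\,r_j^{k-k_j(m)}\quad\text{whenever $(j,k)$ has rank } n\le m-i_0. \tag{B.1}$$

Suppose that this holds at all ranks $n'<n$. Summing geometric series gives $|1-Z_{n'}|\le a'q^{m-n'}$. The quantity $B_{n'}$ is an average of monomials of degree at most $D-1$ in terms of rank at most $n'$. Hence $|B_{n'}|\le(1+a'q^{m-n'})^D$.

By (2.3), $Q^{(j)}_k$ equals $u_jr_j^{k-k_j(m)}\rho^k$ times a product of factors $B_{n'}$ with distinct ranks $n'<n$. That product has modulus at most $2$, and $|\rho|^k\le(1+R/m)^m\le e^R$. This proves (B.1) by induction. In particular, $|Z_n|\le2$ for $n\le m-i_0$.

Now let $m\ge\max\{R,\ i_0+2L\}$, so that $|\Delta_j|\le2/w_j$. Apply Lemma 4.1 on $\mathbb C$ with $n_0=m-i_0$, using the sequence (4.1) multiplied by $K_Re^{-\alpha x_m}$. The starting ranks lie within $i_0+2L$ of $m$, so the starting inequalities hold for a constant $K_R$ independent of $m$. After increasing $K_R$, we obtain

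$$\log^+|H_{m+i}|\le K_Re^{\alpha(x_{m+i}-x_m)},\qquad i\ge0.$$

Proposition 3.2 turns this into the stated bound. ∎
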